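# Deterministic binary partial circulant matrices beyond the square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arian and Yılmaz showed that the first $\lceil p^{3/4}\rceil$ rows of the $p\times p$ Legendre circulant permit $\ell_1$ recovery at sparsity of order $p^{1/4}/\log p$. We construct a $\pm1$ circulant whose first $\lceil p^{3/4}\rceil$ rows permit stable and robust recovery at sparsity $p^{1/2-o(1)}$. For general size $m\times n$, the sparsity is $m^{2/3}n^{-o(1)}$. A second construction, based on $\Sigma\Delta$ modulation, reaches sparsity $mn^{-o(1)}$ for noiseless measurements once the $m-1$ columns that wrap around are removed. At the size above this is $p^{3/4-o(1)}$, and the exponent is optimal. Both constructions run in deterministic polynomial time.

*Index Terms:* compressed sensing, deterministic matrices, binary circulant matrices, null space property, expanders, $\Sigma\Delta$ modulation.

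## I. Introduction

This paper concerns compressed sensing (CS) matrices formed from the first $m$ rows of an $n\times n$ circulant with entries $\pm1$. Such a matrix is stored in $n$ bits and applied by the FFT. If the signs are random, $m\gtrsim k\log^2k\log^2n$ rows suffice to recover all $k$-sparse vectors, as shown by Krahmer, Mendelson and Rauhut [11].

Deterministic guarantees are much weaker. In 2008, Saligrama [15] analyzed Toeplitz matrices generated by higher-order chirps. In 2019, Arian and Yılmaz [1] used the Legendre symbol to obtain a binary partial circulant with coherence at most $3p^{-1/4}\log p$. Both analyses use Gershgorin's theorem, which cannot certify sparsity beyond order $\sqrt m$ when $n\ge2m$.

This square-root barrier has been passed for other kinds of matrices. Bourgain et al. [3] obtained the restricted isometry property (RIP) of order $m^{1/2+\varepsilon}$ for a small $\varepsilon>0$. In 2026, Kümmerle and Mixon [12] reached $m^{2/3-o(1)}$ with $n=m^{1+o(1)}$. Expanders give $\ell_1$ recovery at nearly linear sparsity [2, 9, 10]. None of these matrices consists of consecutive rows of one binary circulant.

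We pass the barrier in that class. We know of no earlier deterministic construction that does so.

| Result | Sparsity | At $n=p$, $m=\lceil p^{3/4}\rceil$ |
|---|---|---|
| Arian and Yılmaz [1] | $m/(\sqrt n\log n)$ | $p^{1/4}/\log p$ |
| Limit of coherence arguments | $\sqrt m$ | $p^{3/8}$ |
| Theorem 1: all columns, with noise | $m^{2/3}n^{-o(1)}$ | $p^{1/2-o(1)}$ |
| Theorem 2: last $n-m+1$ columns, no noise | $mn^{-o(1)}$ | $p^{3/4-o(1)}$ |

Our sequences replace the Legendre sequence, and they are given by algorithms rather than closed formulas. We improve the recovery guarantee of [1] through the null space property and make no claim about coherence or RIP. The constants are large, so we report no numerical experiments.

Throughout, "construct" means compute deterministically in time polynomial in $n$. We write $e(f)=e^{2\pi if}$ and $\hat u(f)=\sum_ju(j)e(jf)$. We put $L=\log n$ and fix a prime $Q$ with
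$$e^{4\sqrt L}\le Q\le2e^{4\sqrt L}.$$
Our theorems are empty unless they allow $k=1$. By enlarging their constants, we may therefore assume that $n$ is large and that $m$ exceeds any fixed power of $Q$.

## II. Compressed sensing matrices using expanders

Let $\|x\|_{(k)}$ be the sum of the $k$ largest numbers $|x_j|$, and let $\sigma_k(x)=\|x\|_1-\|x\|_{(k)}$. Suppose that
$$\|x\|_{(k)}\le\tfrac14\|x\|_1+\tau\|\Phi x\|_2\qquad\text{for all }x.\tag{1}$$
If $\|y-\Phi x\|_2\le\epsilon$, then any minimizer $x^\#$ of $\|z\|_1$ subject to $\|y-\Phi z\|_2\le\epsilon$ satisfies
$$\|x-x^\#\|_1\le4\sigma_k(x)+8\tau\epsilon.\tag{2}$$
For $\epsilon=0$ it is enough to have (1) on $\ker\Phi$. See [7, Chapter 4].

Let a finite set carry $Q$ indexed families of subsets $\mathcal R_t$, whose members we call rows. A *collision in $S$* is a pair $(j,t)$ with $j\in S$ such that some row of $\mathcal R_t$ contains $j$ and another element of $S$. The following is a variant of the argument of Berinde et al. [2].

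**Lemma 1.** *Suppose that each family covers every element between one and four times, and that every $S$ with $|S|\le2k$ has at most $Q|S|/100$ collisions. Then for every $x$ there is a collection $\mathcal T$ of at most $Qk$ rows with*
$$\|x\|_{(k)}\le\frac1Q\sum_{R\in\mathcal T}\Big|\sum_{j\in R}x_j\Big|+0.13\|x\|_1.$$

*Proof.* Order the elements by decreasing $|x_j|$ and split them into consecutive blocks $S_0,S_1,\dots$ of size $k$. For each $j\in S_0$ and each $t$, put one row of $\mathcal R_t$ containing $j$ into $\mathcal T$.

For any $j$, let $\beta_j$ count the $t$ for which $j$ shares a row of $\mathcal R_t$ with an earlier element of $S_0$. An element $j\in S_0$ comes first in at least $Q-\beta_j$ rows of $\mathcal T$. Any $j$ occurs in a later position in at most $4\beta_j$ of them. Hence
$$\sum_{R\in\mathcal T}\Big|\sum_{j\in R}x_j\Big|\ge Q\|x\|_{(k)}-5\sum_{j\in S_0}\beta_j|x_j|-4\sum_{j\notin S_0}\beta_j|x_j|.$$
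The hypothesis on initial segments of $S_0$ and summation by parts bound the first sum on the right by $Q\|x\|_1/100$. For $i\ge1$, the hypothesis on $S_0\cup S_i$ gives $\sum_{S_i}\beta_j\le2Qk/100$, while $|x_j|\le\|x_{S_{i-1}}\|_1/k$ on $S_i$. So the second sum is at most $2Q\|x\|_1/100$. ∎

Identify $\mathbb F_Q^D$ with the polynomials in $Y$ of degree less than $D$. For $t\in\mathbb F_Q$, let $V_t$ be the subspace of multiples of $(Y-t)^s$.

**Theorem A** (Kalev and Ta-Shma [10]). *If $15\le s\le D\le Q$, then every $\mathcal S\subseteq\mathbb F_Q^D$ satisfies*
$$\sum_{t\in\mathbb F_Q}|\mathcal S\bmod V_t|\ge\Big(Q-\frac{D(s+1)}2(Q|\mathcal S|)^{1/(s+1)}\Big)|\mathcal S|.$$

Take the cosets of $V_t$ as the rows of $\mathcal R_t$. A coset containing $a\ge2$ elements of $\mathcal S$ contributes $a\le2(a-1)$ collisions. Thus the number of collisions in $\mathcal S$ is at most
$$D(s+1)(Q|\mathcal S|)^{1/(s+1)}|\mathcal S|.\tag{3}$$

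## III. Circulant matrices

**Definition 1.** The binary partial circulant generated by $c\in\{\pm1\}^n$ is
$$\Phi_{i,j}=m^{-1/2}c_{(j-i)\bmod n},\qquad0\le i<m,\quad0\le j<n.$$

Suppose that $c$ is a concatenation of copies of $\pm1$ words $g_1,\dots,g_b$, and that the copies of $g_t$ start at the positions in $A_t$. Extend the words by zero and $x$ periodically. Writing $(g\star u)(i)=\sum_jg(j)u(i+j)$, we have
$$\sqrt m(\Phi x)_i=\sum_t(g_t\star u_t)(i),\qquad u_t(i)=\sum_{a\in A_t}x_{i+a}.\tag{4}$$
We will choose the positions so that the $u_t$ are expander measurements of $x$. We will choose the words so that sparse $u_t$ cannot cancel each other in this sum.

For the words we need the standard rounding method of Spencer [16] and Raghavan [14].

**Lemma 2.** *Given $y\in[-1,1]^N$ and $N'$ vectors $a\in[-1,1]^N$, one can find in deterministic polynomial time a vector $z\in\{\pm1\}^N$ with $|\langle a,z-y\rangle|=O(\sqrt{N\log2N'})$ for each $a$.*

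*Proof.* By Hoeffding's lemma, a random sign $z$ with mean $y$ satisfies
$$\mathbb E\cosh(A+B(z-y))\le e^{B^2/2}\cosh A.\tag{5}$$
We can therefore fix the signs in turn so that $\sum_a\cosh\big(\lambda\sum_{i\le j}a_i(z_i-y_i)\big)$ grows by a factor of at most $e^{\lambda^2}$ per step. The slack allows finite precision. Take $\lambda^2=\log(2N')/N$. ∎

## IV. An explicit construction

Put $b=2Q$. Let $\ell=2^r$ satisfy $m/(2b^{44})<\ell\le m/b^{44}$, and put $\gamma=b^{5/4}\sqrt\ell$.

**Proposition 1.** *For any prescribed lengths in $[\ell,2\ell)$, one can construct $\pm1$ words $g_1,\dots,g_b$ with $\|\hat g_t\|_\infty\le2\gamma$ such that all finitely supported real sequences $u_1,\dots,u_b$ satisfy*
$$\sum_t\|u_t\|_2^2\le2^{10}b^{41}\Big(\gamma^{-2}\Big\|\sum_tg_t\star u_t\Big\|_2^2+\mathcal E\max_t\|u_t\|_1^2\Big),$$
*where $\mathcal E=b^{O(1)}m^{-2/3}$.*

We prove this below. We use $Q$ of the words as *markers*, of length $\ell$ and renumbered $0,\dots,Q-1$. Another $r+1\le Q$ words are *spacers*, of lengths $\ell$ and $\ell+2^i$ for $0\le i<r$.

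**Definition 2.** Choose $s$ with $Q^{s+2}\le m/10<Q^{s+3}$, and put $B=Q^{s+2}$. Let $D$ be least with $Q^D\ge3n$. Let $\pi(a)\in\mathbb F_Q^D$ be the polynomial whose coefficients are the base-$Q$ digits of $a$.

For $0\le t<Q$ and $0\le l<\lfloor n/B\rfloor$, let $a_{t,l}$ be the unique integer in $[lB,lB+Q^s)$ with $\pi(a_{t,l})\in V_t$. Place marker $t$ at each position $a_{t,l}+tQ^{s+1}$. Fill the gaps with spacers to obtain $c\in\{\pm1\}^n$.

The filling is possible. The first marker starts at $0$, and each gap, including the last, has length at least $Q^s-\ell\ge r\ell$. Such a length is $a\ell+\sum_{i\in I}2^i$ with $I\subseteq\{0,\dots,r-1\}$ and $a\ge|I|$, which is a sum of spacer lengths.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\le n$, one can construct an $m\times n$ binary partial circulant $\Phi$ satisfying (1), and hence (2), for every*
$$k\le m^{2/3}e^{-C\sqrt{\log n}},\qquad\text{with }\tau=\sqrt k\,e^{C\sqrt{\log n}}.$$

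**Remark 1.** For $m=\lceil n^\alpha\rceil$ with any fixed $0<\alpha<1$, the sparsity is $m^{2/3-o(1)}$. The bound in [1] needs $\alpha>1/2$ and has exponent $1-1/(2\alpha)<1/2$.

The proof begins with an uncertainty principle on $\mathbb F_q^3$, where $q\equiv3\pmod4$ is prime. It uses the quadratic cone that also underlies [12]. Here positivity of the Fejér kernel takes the place of their incidence theorem. Put $\hat v(\xi)=\sum_zv(z)e(z\cdot\xi/q)$ and
$$\Psi(\xi)=\frac{\xi_1^2+\xi_2^2}{\xi_3}\in\mathbb F_q,\qquad M_j(v)=q^{-3}\sum_{\xi_3\ne0}|\hat v(\xi)|^2e(j\Psi(\xi)/q).$$

**Lemma 3.** *If $2H<q$, every $v:\mathbb F_q^3\to\mathbb C$ satisfies*
$$\sum_{j=1}^H|M_j(v)|\le\|v\|_2^2+4Hq^{-2}\|v\|_1^2.$$

*Proof.* Write $M_j(v)=\sum_{z,z'}v(z)\overline{v(z')}K_j(z-z')$. For $j\not\equiv0\pmod q$, the Gauss sums in $\xi_1$ and $\xi_2$ give
$$K_j(z)=-q^{-2}\sum_{\xi_3\ne0}e\Big(\frac{\xi_3\big(z_3-(4j)^{-1}(z_1^2+z_2^2)\big)}q\Big)=q^{-2}-q^{-1}\mathbf 1_{\{4jz_3=z_1^2+z_2^2\}}.$$
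Thus $|K_j|\le2q^{-2}-K_j$, and so
$$|M_j(v)|\le2q^{-2}\|v\|_1^2-M_j(|v|).$$
Multiply by $2(1-j/2H)$ and sum over $1\le j<2H$. These weights total $2H-1$ and are at least $1$ for $j\le H$. Finally, since the Fejér kernel is nonnegative,
$$-2\sum_{j=1}^{2H-1}(1-j/2H)M_j(|v|)\le M_0(|v|)\le\|v\|_2^2.\qquad∎$$

We now give each word its own set of frequencies. Choose $q$ between $(\ell/b^2)^{1/3}$ and twice that number. Put
$$M=q^2(q-1),\qquad\Delta=\frac1{2M+2},\qquad T=8b^{40}.$$
Then $\ell\Delta\asymp b^2$ and $2T^4<q$. Using representatives in $\{0,\dots,q-1\}$, number the points with $\xi_3\ne0$ by
$$\nu(\xi)=\xi_3+(q-1)\xi_1+q(q-1)\xi_2\in\{1,\dots,M\}.$$

List $\{0,\frac12\}\times\{1,T,T^2,T^3\}$ as $(\omega_a,d_a)$ for $1\le a\le8$, and put $\rho_a=b^{-5a}$. For $1\le t\le b$, let $G_{a,t}$ be the union of the *cells*
$$\Delta\big(\nu(\xi)+\omega_a+[-\tfrac14,\tfrac14)\big)\qquad\text{with}\qquad d_a\Psi(\xi)/q\bmod1\in[(t-1)\rho_a,t\rho_a).$$
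Define $G^+_{a,t}$ in the same way with $[-\frac34,\frac34)$, which adds the two neighbours of each cell. Resolve overlaps in favour of the larger index $a$:
$$F_{a,t}=G_{a,t}\setminus\bigcup_{a'>a}\bigcup_{t'}G^+_{a',t'}.$$
The cells of all the sets $F_{a,t}$ then have centres at least $\Delta$ apart, lying in $[\Delta,\frac12-\frac\Delta2]$.

**Lemma 4.** *There is $\mathcal E=b^{O(1)}m^{-2/3}$ such that every finitely supported real $u$ satisfies*
$$\int_{G^+_{a,t}}|\hat u|^2\le8\rho_a\|u\|_2^2+\mathcal E\|u\|_1^2\qquad\text{for all }a,t,\tag{6}$$
*and, for some $a$ depending on $u$,*
$$\int_{F_{a,t}}|\hat u|^2\ge\frac{\rho_a}{32}\|u\|_2^2-\mathcal E\|u\|_1^2\qquad\text{for all }t.\tag{7}$$

*Proof.* Let "err" denote any quantity at most $b^{O(1)}q^{-2}\|u\|_1^2$. Note that $q^{-2}=b^{O(1)}m^{-2/3}$.

For real $\theta$, define $v_\theta$ on $\mathbb F_q^3$ by $\hat v_\theta(\xi)=\hat u(\Delta(\nu(\xi)+\theta))$ if $\xi_3\ne0$, and $\hat v_\theta(\xi)=0$ otherwise. When $u$ is a unit spike, $\hat v_\theta$ is a product of three unimodular geometric progressions restricted to intervals. Each has inverse transform of $\ell_1$ norm $O(\log q)$. By linearity, $\|v_\theta\|_1=O(L^3)\|u\|_1$ for all $u$.

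For an interval $\Theta$ of length at most $2$, let $\lambda$ be the measure on $\mathbb R/\mathbb Z$ obtained by placing mass $\int_{\Delta(\nu(\xi)+\Theta)}|\hat u|^2$ at $\Psi(\xi)/q$, for each $\xi$. Write $|\lambda|$ for its total mass. We have $\hat\lambda(j)=\Delta q^3\int_\Theta M_j(v_\theta)\,d\theta$ and $M_0(v_\theta)=\|v_\theta\|_2^2$. Lemma 3 therefore gives
$$\sum_{j=1}^{T^4}|\hat\lambda(j)|\le|\lambda|+\mathrm{err}.\tag{8}$$

The indicator of an arc $J$ has a trigonometric majorant and minorant of degree less than $T$, each at $L^1$ distance $1/T$ from it. These are Selberg's polynomials [13, Chapter 1]. If $|J|=\rho\ge8/T$, their coefficients are at most $9\rho/8$ in modulus. Hence
$$\big|\lambda\{\theta:d\theta\in J\}-\rho|\lambda|\big|\le\frac\rho8|\lambda|+\frac{9\rho}4\sum_{j=1}^{T-1}|\hat\lambda(dj)|.\tag{9}$$
For $\Theta=\omega_a+[-\frac34,\frac34)$ we have $|\lambda|\le2\|u\|_2^2$. Thus (8) and (9) prove (6).

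Next take $\Theta=\omega+[-\frac14,\frac14)$. The cells for $\omega=0$ and $\omega=\frac12$ together cover $[0,\frac12]$ apart from a set of measure $\Delta$. As $u$ is real, one choice of $\omega$ gives $|\lambda|\ge\frac14\|u\|_2^2-\mathrm{err}$.

The four sets $\{T^ij:1\le j<T\}$, $0\le i\le3$, are disjoint. By (8), some $d=T^i$ makes the sum in (9) at most $\frac14|\lambda|+\mathrm{err}$. For the index $a$ of this pair $(\omega,d)$,
$$\int_{G_{a,t}}|\hat u|^2\ge\tfrac5{16}\rho_a|\lambda|-\mathrm{err}\ge\tfrac1{16}\rho_a\|u\|_2^2-\mathrm{err}.$$
By (6), passing to $F_{a,t}$ loses at most $9b^{-4}\rho_a\|u\|_2^2+\mathrm{err}$. This proves (7). ∎

*Proof of Proposition 1.* Apply (6) to a unit spike. Since $\mathcal E\le b^{-5}$, the set $F_t=\bigcup_aF_{a,t}$ has $N_t=O(b^{-5}/\Delta)$ cells. At the centre $f_I$ of each cell $I$, place a triangular function of height $\varepsilon_I=\pm1$ and half-width $\Delta/2$. Let $\phi_t$ be the even periodic extension of their sum.

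Then $|\phi_t|\le1$ and $\phi_t$ is $2/\Delta$-Lipschitz. On $F_t$ we have $|\phi_t|\ge\frac12$ and $\phi_{t'}=0$ for $t'\ne t$.

The $j$th Fourier coefficient of $\phi_t$ is real, with modulus at most $\Delta|\sum_I\varepsilon_I\cos(2\pi jf_I)|$. Use Lemma 2 to choose the signs so that, for $|j|\le\ell$, this is
$$O(\Delta\sqrt{N_tL})=O(b^{-3/2}\sqrt{L/\ell})\le1/\gamma.$$

The Fejér mean of $\phi_t$ of order $\ell/2$ is uniformly within $O(L/(\ell\Delta))=O(Lb^{-2})$ of $\phi_t$. Multiply its coefficients by $\gamma$, shift them by $\ell/2$, and pad with zeros to the prescribed length. The resulting entries lie in $[-1,1]$.

Round them to signs by Lemma 2, testing against sines and cosines at $16\ell$ equally spaced frequencies. By Bernstein's inequality, the transform of the rounding error is $O(\sqrt{\ell L})$ at every frequency. The resulting word satisfies
$$\sup_f\big|\gamma^{-1}e(-\ell f/2)\hat g_t(f)-\phi_t(f)\big|=O(Lb^{-2}+\sqrt L\,b^{-5/4})\le\frac1{100b}.\tag{10}$$
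In particular, $\|\hat g_t\|_\infty\le2\gamma$.

Let $U=\max_t\|u_t\|_2$. If $\mathcal E\max_t\|u_t\|_1^2\ge\rho_8U^2/64$, the asserted inequality holds. Otherwise, take $t$ attaining $U$ and take $a$ from (7) for $u_t$. In $L^2(F_{a,t})$, the function $\hat u_t$ has norm at least $\sqrt{\rho_a}\,U/8$. By (6), every $\hat u_{t'}$ has norm at most $3\sqrt{\rho_a}\,U$ there. Parseval's identity and (10) give
$$\gamma^{-1}\Big\|\sum_{t'}g_{t'}\star u_{t'}\Big\|_2\ge\Big(\frac1{16}-\frac3{100}\Big)\sqrt{\rho_a}\,U\ge\frac U{32b^{20}}.$$
Since $\sum_t\|u_t\|_2^2\le bU^2$, the proposition follows. ∎

*Proof of Theorem 1.* Let $c$ be as in Definition 2, and let $u_t$ be as in (4).

**Step 1: using only the first $m$ rows.** We localize Proposition 1 by Widman's hole-filling argument [17]. Words start at least $\ell$ apart cyclically, so
$$\Lambda:=\sum_t\sum_{0\le i<m}|u_t(i)|\le(m/\ell+1)\|x\|_1.$$
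Put $\kappa=b^{43}$ and $J=\lceil\kappa L\rceil$. For $0\le j\le J$, define
$$I_j=\mathbb Z\cap[m/3-2j\ell,\,2m/3+2j\ell]\subseteq[0,m),\qquad W_j=\sum_t\|u_t\mathbf 1_{I_j}\|_2^2.$$

Let $z=\sum_tg_t\star(u_t\mathbf 1_{I_{j+1}})$. If $[i,i+2\ell)$ meets $I_j$, then $z(i)=\sqrt m(\Phi x)_i$. Otherwise, only entries in $I_{j+1}\setminus I_j$ contribute to $z(i)$. Hence
$$\|z\|_2^2\le m\|\Phi x\|_2^2+4b\gamma^2(W_{j+1}-W_j).$$

Set $\Omega=m\gamma^{-2}\|\Phi x\|_2^2+\mathcal E\Lambda^2$. Proposition 1 gives $W_{j+1}\le\kappa(\Omega+W_{j+1}-W_j)$, that is,
$$W_j\le(1-1/\kappa)W_{j+1}+\Omega.$$
Iterating and using $W_J\le\Lambda^2$, we obtain
$$W_0\le\kappa\Omega+\Lambda^2/n\le b^{O(1)}\big(\|\Phi x\|_2^2+m^{-2/3}\|x\|_1^2\big).\tag{11}$$

**Step 2: the markers expand.** Fix an interval $I\subseteq I_0$ of $3B$ integers. For marker $t$, let $\mathcal R_t$ consist of the sets $i+A_t\bmod n$ with $i\in I$. The sum of $x$ over such a row is $u_t(i)$. The cyclic gaps in $A_t$ lie between $3B/4$ and $3B$, so each family covers every element between one and four times.

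For $S\subseteq\{0,\dots,n-1\}$ with $|S|\le2m^{2/3}$, put
$$\mathcal S=\pi\big(S\cup(S+n)\big)+\{-1,0,1\}^D.$$
Suppose that distinct $j,j'\in S$ share a row of $\mathcal R_t$. They then have lifts $\tilde j,\tilde j'\in[0,2n)$ with $\tilde j+a_{t,l'}=\tilde j'+a_{t,l}$ for some $l\ne l'$. Carries in each addition are $0$ or $1$. So for some $w\in\{-1,0,1\}^D$,
$$\pi(\tilde j)-\big(\pi(\tilde j')+w\big)=\pi(a_{t,l})-\pi(a_{t,l'})\in V_t\setminus\{0\}.$$
Thus $(j,t)\mapsto(\pi(\tilde j),t)$ maps collisions in $S$ injectively to collisions in $\mathcal S$.

Since $D\le\sqrt L/4+2$, we have $3^D\le Q^{1/10}$ and $|\mathcal S|\le2Q^{1/10}|S|$. We may assume $s\ge39$, and then
$$Q|\mathcal S|\le Q^{2s/3+4}\le Q^{3(s+1)/4}.$$
By (3), $S$ has at most $2D(s+1)Q^{0.85}|S|\le Q|S|/100$ collisions.

**Step 3: conclusion.** Lemma 1, the Cauchy–Schwarz inequality and (11) give
$$\|x\|_{(k)}\le0.13\|x\|_1+\sqrt{kW_0}\le\big(0.13+b^{O(1)}\sqrt k\,m^{-1/3}\big)\|x\|_1+b^{O(1)}\sqrt k\,\|\Phi x\|_2.$$
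As $b=e^{O(\sqrt{\log n})}$, this is (1) when $C$ is large enough. ∎

## V. Nearly optimal recovery with $\Sigma\Delta$-generated matrices

Let $\Phi'$ be the Toeplitz matrix obtained by deleting the first $m-1$ columns of $\Phi$. Measuring with $\Phi'$ amounts to padding the signal with $m-1$ zeros and measuring with $\Phi$. At the size considered in [1], the padding occupies a fraction less than $p^{-1/4}$ of the coordinates.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $m\le n$ with $n\ge3$, one can construct $c\in\{\pm1\}^n$ for which every $x\in\ker\Phi'$ satisfies $\|x\|_{(k)}\le\frac14\|x\|_1$ whenever*
$$k\le m\,e^{-C\sqrt{\log n}\,\log\log n}.$$
*Consequently, $\ell_1$ minimization from $y=\Phi'x$ gives $\|x-x^\#\|_1\le4\sigma_k(x)$ for every $x$.*

We first find good Fourier measurements and then encode them in a one-bit sequence. Cheraghchi and Indyk [4] used linear expanders to select Walsh–Hadamard coefficients. We transfer that idea to the circle by Gaussian gridding, as in the nonuniform FFT [6].

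**Proposition 2.** *There is $Z=e^{O(\sqrt L\log L)}$, $Z\ge1$, with the following property. If $s\ge15$ and $Q^{s+1}\le n$, one can construct $\Gamma=-\Gamma\subseteq\mathbb R/\mathbb Z$ with $|\Gamma|\le Q^{s+1}$ such that:*

*(a) its points are $n^{-2}$-separated, and each arc of length $2Q^{-s}$ contains at most $Z$ of them;*

*(b) for $k\le Q^s/Z$ and $x\in\mathbb R^n$, we have $\|x\|_{(k)}\le\frac15\|x\|_1+n\max_{f\in\Gamma}|\hat x(f)|$.*

*Proof.* Put $X=\lfloor Q/L^2\rfloor$, and now let $D$ be least with $X^D\ge n$. Then $s\le D=O(\sqrt L)$. Representing coordinates in $(-Q/2,Q/2)$, define
$$f_\xi=\sum_{i=0}^{D-1}\xi_iX^{-i-1},\qquad\Gamma=\Big\{f_\xi\bmod1:\xi\in\bigcup_tV_t^\perp\Big\}.$$
This set is symmetric, and $|V_t^\perp|=Q^s$.

(a) Separation follows from $X^D\le n^2$. If $f_\xi$ lies in a given arc of length $2Q^{-s}$, then $\sum_{i<s}\xi_iX^{s-1-i}$ has $O(Q/X)$ possible values modulo $X^s$. Solving successively for $\xi_{s-1},\dots,\xi_0$ modulo $X$ gives at most $(Q/X+1)^s$ choices for each value.

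These coordinates determine $\xi\in V_t^\perp$, because $V_t$ and the polynomials of degree less than $s$ span $\mathbb F_Q^D$. Summing over $t$ gives at most $QL^{O(D)}$ points in the arc.

(b) Define a periodic Gaussian and a function on $\mathbb F_Q^D$ by
$$G(y)=\frac1{\sqrt{10L}}\sum_{a\in\mathbb Z}e^{-\pi(y+aQ)^2/(10L)},\qquad\tilde x(v)=\sum_{j=0}^{n-1}x_j\prod_{i=0}^{D-1}G\big(v_i-QjX^{-i-1}\big).$$
For integers $|\xi|<Q/2$, Poisson summation gives
$$\sum_{v\bmod Q}G(v-y)e(v\xi/Q)=e^{-10\pi L\xi^2/Q^2}e(y\xi/Q)+O(n^{-7}).$$
So the transform of $\tilde x$ at $\xi\in\mathbb F_Q^D$ has modulus at most $|\hat x(f_\xi)|+n^{-6}\|x\|_1$. By Fourier inversion, the sum of $\tilde x$ over any coset of any $V_t$ has modulus at most $\max_\Gamma|\hat x|+n^{-6}\|x\|_1$.

For $j\ne j'$, take the least $i$ with $X^{i+1}\nmid j-j'$. In coordinate $i$, the centres of their Gaussians differ by at least $Q/X\ge L^2$ modulo $Q$. The open boxes of half-width $L^2/2$ about the centres are therefore disjoint. Each Gaussian has mass $1+o(1)$, of which $o(1)$ lies outside its box. With $K=k\lceil L^2+1\rceil^D$, it follows that
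$$\|x\|_{(k)}\le\|\tilde x\|_{(K)}+o(1)\|x\|_1,\qquad\|\tilde x\|_1\le(1+o(1))\|x\|_1.$$

By (3), Lemma 1 applies to $\tilde x$ at order $K$ provided that
$$2K\le Q^s\big(100D(s+1)\big)^{-(s+1)}.$$
This holds for $k\le Q^s/Z$ with a suitable $Z=QL^{O(D)}$. Since $K\le n$, the lemma gives (b). ∎

In $\Sigma\Delta$ modulation, feedback moves the quantization error away from the frequencies of interest. Daubechies and DeVore [5] and Güntürk [8] obtained high-order and exponential accuracy for a low-frequency band. Our frequencies are scattered, so we maintain stability with the potential method of Lemma 2.

**Lemma 5.** *Let $h_0=1$, let $h_j$ be real with $\sum_{j\ge1}h_j^2\le1/(100L)$, and let $a_j\in[-\frac12,\frac12]$. One can construct signs $c_j$ such that*
$$c_j=a_j+\sum_{i=0}^jh_{j-i}\varepsilon_i\quad(0\le j<n),\qquad\text{where }|\varepsilon_i|\le2.$$

*Proof.* At step $j$, put $y_j=a_j+\sum_{i<j}h_{j-i}\varepsilon_i$. After choosing $c_j$, put $\varepsilon_j=c_j-y_j$. With $\lambda=10L$, define
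$$\Pi_j=\sum_{l=j}^{n-1}\cosh\Big(\lambda\sum_{i<j}h_{l-i}\varepsilon_i\Big)\exp\Big(\frac{\lambda^2}2\sum_{j\le i<l}h_{l-i}^2\Big).$$
Initially $\Pi_0\le n^{3/2}$. If $\Pi_j\le n^2$, the term $l=j$ gives $|y_j-a_j|\le\log(2n^2)/\lambda\le\frac12$. Thus $|y_j|\le1$.

By (5), a random sign with mean $y_j$ gives $\mathbb E\Pi_{j+1}\le\Pi_j$. Evaluating both options approximately, choose $c_j$ with $\Pi_{j+1}\le\Pi_j+1$. The bound $\Pi_j\le n^2$ then persists. Numerical errors in the recursion grow by at most $2^{O(n)}$, so $O(n)$ bits of precision suffice. ∎

*Proof of Theorem 2.* Put
$$E=\lceil20ZL\rceil,\qquad P=\lceil10^4LE\rceil Q^{s+1},$$
where $s$ is largest with $EP\le m$. Then $Q^s/Z\ge me^{-O(\sqrt L\log L)}$, and $s\ge15$ in the nonempty range of the theorem. Take $\Gamma$ from Proposition 2, and let $N=|\Gamma|\le n$.

**Step 1: the sequence.** With $\beta=13/P$, define a filter $h$ by
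$$\hat h(\theta)=\sum_{j\ge0}h_je(j\theta)=\prod_{f\in\Gamma}\left(\frac{1-e(\theta-f)}{1-(1-\beta)e(\theta-f)}\right)^E.$$
Its coefficients are real by symmetry, and $h_0=1$. Each fraction has modulus at most $2/(2-\beta)\le1+\beta$. Since $\beta EN\le13/(10^4L)$, we have $\|\hat h\|_\infty\le2$ and
$$\sum_{j\ge1}h_j^2\le e^{2\beta EN}-1\le\frac1{100L}.$$
Within distance $1/P$ of a point $f\in\Gamma$, the corresponding fraction is at most $2\pi/13<\frac12$ in modulus. Hence $|\hat h|\le2^{1-E}$ there.

Let $c$ be given by Lemma 5 with $a_j=(2N)^{-1}\sum_{f\in\Gamma}e(jf)$. The product defining $h$ has $EN\le n$ factors, so its first $n$ coefficients can be computed to the required precision in polynomial time.

**Step 2: isolating a frequency.** Fix $f\in\Gamma$ and define a sequence $\psi$ by
$$\hat\psi(\theta)=\Big(\frac1P\sum_{i=0}^{P-1}e(i(\theta-f))\Big)^E\prod_{\substack{f'\in\Gamma\\0<\operatorname{dist}(f',f)\le1/P}}\frac{e(\theta)-e(f')}{e(f)-e(f')}.$$
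By Proposition 2(a), the product has at most $Z$ factors, each bounded by $n^2$. So $\psi$ is supported in $[0,EP)\subseteq[0,m)$, and $\|\hat\psi\|_\infty\le n^{2Z}$. At distance at least $1/P$ from $f$,
$$|\hat\psi|\le n^{2Z}2^{-E}\le n^{-11}.$$
Together with the bounds on $\hat h$, this gives
$$\hat\psi(f)=1,\qquad|\hat\psi(f')|\le n^{-11}\ \ (f'\in\Gamma\setminus\{f\}),\qquad\|\hat\psi\hat h\|_\infty\le2n^{-11}.$$

**Step 3: the null space.** Index $x\in\ker\Phi'$ by $0\le j\le n-m$. Then $\sum_jc_{j+i}x_j=0$ for $0\le i<m$. Multiply by $\psi(i)$ and sum over $i$:
$$0=\frac1{2N}\sum_{f'\in\Gamma}\hat\psi(f')\hat x(f')+\sum_jx_j\sum_i\psi(i)(h*\varepsilon)(j+i).$$
Here $\varepsilon$ is extended by zero. By Parseval's identity, each innermost sum has modulus at most $\|\hat\psi\hat h\|_\infty\|\varepsilon\|_2\le4n^{-21/2}$. Therefore
$$|\hat x(f)|\le\big(Nn^{-11}+8Nn^{-21/2}\big)\|x\|_1\le n^{-9}\|x\|_1.$$
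This holds for every $f\in\Gamma$. Proposition 2(b) gives $\|x\|_{(k)}\le(\frac15+n^{-8})\|x\|_1\le\frac14\|x\|_1$. ∎

**Remark 2.** A matrix with more than $m$ columns can recover all $k$-sparse vectors only if $2k\le m$. Theorem 2 is thus optimal up to the factor $n^{o(1)}$. The filters $\psi$ can have very large coefficients, so its proof gives no useful bound under measurement noise. We leave open whether the exponent $2/3$ in Theorem 1 can be raised to $1$.
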